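# Convex Tikhonov regularization of inverse boundary value problems under complete variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates under variational inequalities refer to global minimizers of a Tikhonov functional, which for nonlinear problems is in general not convex. We remove this obstacle for two inverse boundary value problems by admitting Hermitian matrices as coefficients. After Galerkin discretization, the Tikhonov problem over all matrix sizes is exactly a semidefinite program. With the discrepancy principle it attains the rate of any variational inequality that is *complete*, that is, valid for all matrix sizes. We prove such inequalities in two cases.

For the Schrödinger equation in dimension $d\ge3$, with full impedance boundary data and known but arbitrarily large bounds on the potential, the method converges in $L^2$ for every potential within these bounds. If the potential differs from a known constant by an $H^s$ function supported in the closed domain, $s>d/2$, the error is $\mathcal O(|\log\delta|^{-s})$ at noise level $\delta$. This order is optimal, and on convex polyhedra the programs have size polynomial in $1/\delta$.

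For conductivities with known positive bounds that are constant on the cells of a known polyhedral partition, $d\ge2$, a sufficiently large finite number of measurements on any open part of the boundary gives the error $\mathcal O(\delta)$. Neither result needs an initial guess, a smallness condition or a tangential cone condition.

AMS classification scheme numbers: 65J20, 35R30, 47J06, 90C22

## 1. Introduction

Much of the error analysis for nonlinear ill-posed equations $F(q)=y$ rests on variational inequalities, which were introduced in [9]. Given data with

$$\|y^\delta-F(q^\dagger)\|\le\delta, \tag{1.1}$$

one minimizes $\frac12\|F(q)-y^\delta\|^2+\alpha\mathcal R(q)$. One assumes that an error measure $E\ge0$ satisfies

$$\beta E(q,q^\dagger)\le\mathcal R(q)-\mathcal R(q^\dagger)+\varphi(\|F(q)-F(q^\dagger)\|). \tag{1.2}$$

Here $0<\beta\le1$, and $\varphi$ is a concave index function: it is continuous and strictly increasing, with $\varphi(0)=0$.

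Hofmann and Mathé [10] showed that (1.2) alone yields the rate $\mathcal O(\varphi(\delta))$ for the discrepancy principle on a geometric grid of parameters. They raise two further points. First, non-convexity may cause a duality gap, so that a prescribed residual cannot be attained. Second, the value of the theory depends on establishing (1.2) for important nonlinear problems without assuming source or nonlinearity conditions.

Behind both points lies the question whether the regularized solutions can be computed. The globally convergent methods in [20, 23] need the benchmark source condition with a small source element. This is far from the situation in inverse boundary value problems, where the known inequalities, beginning with that of Hohage and Weidling [11], have logarithmic $\varphi$.

The argument in [10] uses no structure of the set over which one minimizes. We may therefore enlarge this set until the problem becomes convex, as long as (1.2) survives. We show that matrix-valued coefficients provide such an enlargement.

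Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and fix real numbers $a<q_0<b$. Let $\mathcal D_m$ be the set of measurable functions $Q$ on $\Omega$ whose values are Hermitian $m\times m$ matrices with $aI\preceq Q(x)\preceq bI$. The true coefficient $q^\dagger$ belongs to $\mathcal D_1$. We write $e$ for the first unit vector of $\mathbb C^m$. Function spaces are complex, and scalar operators act componentwise on vector functions.

In each of the following problems we specify Hilbert spaces $\mathcal V,\mathcal T$, an operator $\gamma:\mathcal V\to\mathcal T$ and a sesquilinear form $A_Q$. The forward operator is then defined by

$$F(Q)g:=\gamma U,\qquad U\in\mathcal V^m,\quad A_Q(U,V)=\langle ge,\gamma V\rangle\ \text{ for all }V\in\mathcal V^m. \tag{1.3}$$

Data are measured in the operator norm from $\mathcal T$ to $\mathcal T^m$.

**Problem P (potentials).** Let $d\ge3$, $\mathcal V=H^1(\Omega)$ and $\mathcal T=L^2(\partial\Omega)$. Let $\gamma$ be the trace, and

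$$A_Q(U,V)=\int_\Omega\big(\langle\nabla U,\nabla V\rangle+\langle QU,V\rangle\big)-i\int_{\partial\Omega}\langle U,V\rangle .$$

Thus $-\Delta U+QU=0$ and $\partial_\nu U-iU=ge$. For $m=1$ this is the Gel'fand–Calderón problem with impedance data. Since $a$ and $b$ are arbitrary, it includes the Helmholtz equation at any fixed frequency and contrast.

**Problem C (conductivities).** Let $d\ge2$ and $a>0$. Let $\Omega$ be a polyhedron, partitioned into known open connected Lipschitz polyhedra $\Omega_1,\dots,\Omega_J$. Here $\mathcal D_m$ is restricted to functions that are constant on each $\Omega_j$.

Let $\Gamma\subset\partial\Omega$ be nonempty and relatively open. Let $\mathcal T_1\subset\mathcal T_2\subset\cdots$ be finite-dimensional subspaces with dense union in $\{g\in L^2(\Gamma):\int_\Gamma g=0\}$. For a fixed $n$ we put $\mathcal T=\mathcal T_n$ and $\mathcal V=\{v\in H^1(\Omega):\int_\Gamma v=0\}$. The operator $\gamma$ is the trace on $\Gamma$ followed by the orthogonal projection onto $\mathcal T_n$, and

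$$A_Q(U,V)=\int_\Omega\langle Q\nabla U,\nabla V\rangle .$$

For $m=1$ this is impedance tomography with finitely many local measurements.

In both problems we use the penalty and the scalar reconstruction

$$\mathcal R(Q):=\|Qe-q_0e\|_{L^2}^2,\qquad q_Q:=\langle Qe,e\rangle\in\mathcal D_1 .$$

Note that $\|q_Q-q^\dagger\|_{L^2}\le\|Qe-q^\dagger e\|_{L^2}$. For an operator $y$ on $\mathcal T$, we write $y\otimes e$ for the map $g\mapsto(yg)e$.

**Assumption CVI (complete variational inequality).** *There are $0<\beta\le1$, a concave index function $\varphi$ and an error measure $E\ge0$ such that, for all $m\ge1$ and $Q\in\mathcal D_m$,*

$$\beta E(Q,q^\dagger)\le\mathcal R(Q)-\mathcal R(q^\dagger)+\varphi(\|F(Q)-F(q^\dagger)\otimes e\|). \tag{1.4}$$

We prove that the discretized Tikhonov problem over all matrix sizes is a semidefinite program (Theorem 1), and that it converges at the rate $\varphi(\delta)$ under Assumption CVI (Theorem 2). Our main results verify the assumption.

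- In Problem P it holds for every $q^\dagger\in\mathcal D_1$. If the zero extension of $q^\dagger-q_0$ lies in $H^s(\mathbb R^d)$ with $s>d/2$, we obtain the optimal $L^2$ rate $|\log\delta|^{-s}$ (Theorem 3).
- In Problem C it holds with linear $\varphi$ once $n$ is large enough, and we obtain the rate $\delta$ (Theorem 4).

The closest earlier work is the following. Alberti, Petit and Sanna [1] proposed a different convex lifting of the Calderón problem. It is exact under a non-degenerate source condition, which they verify for a model with interior data and leave open for boundary data. Harrach [8] reformulated the piecewise constant conductivity problem as a convex program by means of monotonicity. His program needs a suitably weighted linear cost functional, whereas ours uses the ordinary misfit.

Other global methods are the direct reconstructions of Nachman and Novikov [17, 18], convexification with explicit Carleman weights [12], and the estimators of Wang [22] for interior observations. We know of no earlier convex relaxation of the Tikhonov functional that is proved to recover potentials of arbitrary size from boundary data. Theorem 3 is also of interest for $m=1$. In the related scattering setting of [11], the exponent of the logarithm in the norm rate does not exceed one, however smooth the solution is.

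Semidefinite and Lagrangian relaxations of bilinear state equations have been used in physical design [4] and seismic imaging [5]. The principle that such relaxations become exact when scalar parameters are replaced by operators is known from robust control, see [16]. Theorem 1 is an instance of it. The main new point is that the enlargement preserves identifiability and the optimal stability in these inverse problems.

Section 2 presents the method and its error bound. Section 3 collects estimates for matrix potentials, and Section 4 contains the main results. Section 5 discusses their scope. Discretization errors and the lower bound are treated in an appendix.

## 2. Methodology: convexity and parameter choice

### 2.1. A semidefinite representation

Fix a subspace $\tilde{\mathcal V}\subset\mathcal V$ with basis $\psi_1,\dots,\psi_L$ and a partition of $\Omega$ into cells $\Omega_1,\dots,\Omega_J$. In Problem C we use the given partition. Let $\tilde{\mathcal D}_m$ consist of those $Q\in\mathcal D_m$ that have a constant value $Q_j$ on each cell.

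Define $\tilde F(Q)$ by (1.3) with $\tilde{\mathcal V}$ in place of $\mathcal V$. In this section we assume that these Galerkin equations are uniquely solvable for all $m$ and $Q\in\tilde{\mathcal D}_m$. The appendix verifies this for the discretizations used later.

Let $g_1,\dots,g_K$ be an orthonormal basis of $\gamma\tilde{\mathcal V}$, and let $\pi$ be the orthogonal projection onto this space. Then $\tilde F(Q)=\pi\tilde F(Q)\pi$. We put $\tilde y^\delta:=\pi y^\delta\pi$ and minimize

$$T_\alpha^\delta(Q):=\tfrac12\rho(Q)^2+\alpha\mathcal R(Q),\qquad \rho(Q):=\|\tilde F(Q)-\tilde y^\delta\otimes e\|, \tag{2.1}$$

over all $m\ge1$ and $Q\in\tilde{\mathcal D}_m$.

The Galerkin solution for $g_k$ is $\sum_l\psi_lu_{kl}$, where the vectors $u_{kl}\in\mathbb C^m$ solve

$$\sum_l\Big(a^0_{il}u_{kl}+\sum_{j=1}^Ja^j_{il}Q_ju_{kl}\Big)=\langle g_k,\gamma\psi_i\rangle e,\qquad i=1,\dots,L. \tag{2.2}$$

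The scalars $a^j_{il}$ depend on neither $m$ nor $Q$. Let $X_0$ be the matrix whose first column is $e$ and whose other columns are the $u_{kl}$. Put

$$X_j:=Q_jX_0,\qquad X:=[X_0,\dots,X_J],\qquad G(Q):=X^*X .$$

The Gram matrix $G=G(Q)$ has blocks $G_{ij}=X_i^*X_j$. Its order

$$m_*:=(1+KL)(J+1)$$

does not depend on $m$.

Each equation (2.2) is a linear relation between the columns of $X$. Hence the system reads $XC_0=0$, with a known matrix $C_0$. Similarly, the vectors

$$\sum_l\langle\gamma\psi_l,g_i\rangle u_{kl}-\langle y^\delta g_k,g_i\rangle e,\qquad k=1,\dots,K,$$

are the columns of $XC_i$, with known matrices $C_1,\dots,C_K$. Consequently $\rho(Q)^2$ is the largest eigenvalue of $\sum_{i=1}^KC_i^*GC_i$. Moreover,

$$\mathcal R(Q)=\mathcal L(G):=\sum_{j=1}^J|\Omega_j|\,(G_{jj}-2q_0G_{0j}+q_0^2G_{00})_{11},\qquad q_Q|_{\Omega_j}=(G_{0j})_{11}. \tag{2.3}$$

**Theorem 1.** *A Hermitian matrix $G$ of order $m_*$ equals $G(Q)$ for some $m$ and $Q\in\tilde{\mathcal D}_m$ if and only if*

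$$\begin{gathered}G\succeq0,\qquad (G_{00})_{11}=1,\qquad GC_0=0,\\ G_{0j}=G_{j0},\qquad G_{jj}-(a+b)G_{0j}+ab\,G_{00}\preceq0\qquad(1\le j\le J).\end{gathered} \tag{2.4}$$

*One can always take $m=m_*$. Hence (2.1) has a global minimizer, and its minimization is equivalent to the semidefinite program*

$$\text{minimize }\ \tfrac12t+\alpha\mathcal L(G)\quad\text{subject to (2.4) and}\quad\sum_{i=1}^KC_i^*GC_i\preceq tI. \tag{2.5}$$

*Proof.* For $G=G(Q)$ we have $G_{0j}=X_0^*Q_jX_0$, and the last expression in (2.4) equals $X_0^*(Q_j-aI)(Q_j-bI)X_0$. This proves necessity.

Conversely, let $G$ satisfy (2.4), and write $G=X^*X$ with a square matrix $X=[X_0,\dots,X_J]$. After multiplication by a unitary matrix, the first column is $e$. Put

$$Z_j:=\frac{2X_j-(a+b)X_0}{b-a}.$$

The second line of (2.4) says that $X_0^*Z_j$ is Hermitian and $Z_j^*Z_j\preceq X_0^*X_0$. Thus $X_0c\mapsto Z_jc$ is a well-defined symmetric contraction on the range of $X_0$.

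By Kreĭn's theorem [14] it extends to a Hermitian contraction $H_j$ on $\mathbb C^{m_*}$. Explicitly, with respect to the range of $X_0$ and its orthogonal complement, the map has components $A=A^*$ and $ND$, where $D=(I-A^2)^{1/2}$ and $\|N\|\le1$. We may take

$$H_j=\begin{pmatrix}I&0\\0&N\end{pmatrix}\begin{pmatrix}A&D\\D&-A\end{pmatrix}\begin{pmatrix}I&0\\0&N^*\end{pmatrix},$$

because the middle factor is unitary.

Now $Q_j:=\frac12((a+b)I+(b-a)H_j)$ lies between $aI$ and $bI$, and $Q_jX_0=X_j$. The condition $GC_0=0$ implies $XC_0=0$. So the columns of $X_0$ solve (2.2) for this $Q$, and $G=G(Q)$. A minimizer exists because $T^\delta_\alpha$ is continuous on the compact set $\tilde{\mathcal D}_{m_*}$. □

By (2.3), the reconstruction is read off from $G$. No factorization or rounding is needed.

### 2.2. Parameter choice

Let $P$ denote averaging over the cells. We call the discretization *$\delta$-accurate* if the Galerkin equations are uniquely solvable as above and

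$$\sup_{m}\sup_{Q\in\tilde{\mathcal D}_m}\|\tilde F(Q)-F(Q)\|\le\delta,\qquad\|F(Pq^\dagger)-F(q^\dagger)\|\le\delta. \tag{2.6}$$

Fix $\alpha_0>0$ and $0<\theta<1$, and let $Q_\alpha$ be any minimizer of (2.1). The *discrepancy principle* selects the largest $\alpha_*\in\{\theta^k\alpha_0:k\ge0\}$ with $\rho(Q_{\alpha_*})\le6\delta$. We denote the resulting scalar reconstruction by $q^\delta$. The next proof follows [10, Theorem 2].

**Theorem 2.** *Suppose that (1.1) and Assumption CVI hold, and that the discretization is $\delta$-accurate. Then the discrepancy principle stops after $\mathcal O(1+|\log\delta|)$ programs (2.5), and*

$$\beta E(Q_{\alpha_*},q^\dagger)\le\Big(12+\frac4\theta\Big)\varphi(\delta)+\frac{9\delta^2}{2\alpha_0}. \tag{2.7}$$

*Alternatively, minimizing $\mathcal R(Q)$ subject to $\rho(Q)\le3\delta$ is a single semidefinite program, and its solutions satisfy $\beta E(Q,q^\dagger)\le9\varphi(\delta)$.*

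*Proof.* We have $\mathcal R(Pq^\dagger)\le\mathcal R(q^\dagger)$ and

$$\rho(Pq^\dagger)=\|\pi(\tilde F(Pq^\dagger)-y^\delta)\pi\|\le3\delta .$$

It follows that $\|\tilde y^\delta-F(q^\dagger)\|\le5\delta$. By (1.4) and (2.6),

$$\beta E(Q,q^\dagger)\le\mathcal R(Q)-\mathcal R(q^\dagger)+\varphi(\rho(Q)+6\delta),\qquad Q\in\tilde{\mathcal D}_m. \tag{2.8}$$

Since $\varphi(ct)\le c\varphi(t)$ for $c\ge1$, this and Theorem 1 prove the last assertion.

Write $\rho_\alpha=\rho(Q_\alpha)$. Comparison with $Pq^\dagger$ gives

$$\tfrac12\rho_\alpha^2+\alpha\big(\mathcal R(Q_\alpha)-\mathcal R(q^\dagger)\big)\le\tfrac92\delta^2. \tag{2.9}$$

The search therefore stops at the latest when $2\alpha\mathcal R(q^\dagger)\le27\delta^2$. If $\rho_\alpha>6\delta$, then (2.8) and (2.9) imply

$$\tfrac38\rho_\alpha^2\le\alpha\varphi(2\rho_\alpha)\le2\alpha\rho_\alpha\varphi(\delta)/\delta,$$

and hence $\delta^2/\alpha\le\frac89\varphi(\delta)$.

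Unless $\alpha_*=\alpha_0$, this applies to $\alpha=\alpha_*/\theta$. In both cases (2.9) yields

$$\mathcal R(Q_{\alpha_*})-\mathcal R(q^\dagger)\le\frac{9\delta^2}{2\alpha_*}\le\frac4\theta\varphi(\delta)+\frac{9\delta^2}{2\alpha_0}.$$

Inserting this into (2.8) gives (2.7). □

## 3. Preliminary estimates for matrix potentials

This section concerns Problem P. Constants $C$ and $\tau_0$ may change from line to line, but **they never depend on $m$ or $Q$**. Unmarked norms of functions are those of $L^2(\Omega)$, and $\|\cdot\|_\partial$ is the norm of $L^2(\partial\Omega)$.

Fix an open ball $B\supset\overline\Omega$ and $\chi\in C_c^\infty(B)$ with $\chi=1$ on $\Omega$. We use the following standard scalar result of Sylvester and Uhlmann [21], in the form given by Hähner's construction [6].

**Lemma 1.** *Let $\zeta\in\mathbb C^d$ satisfy $\zeta\cdot\zeta=0$ and $\tau:=|\operatorname{Re}\zeta|\ge1$. There is a linear operator $\mathcal G_\zeta:L^2(B)\to H^2(B)$ with $(\Delta+2\zeta\cdot\nabla)\mathcal G_\zeta\psi=\psi$ and*

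$$\|\mathcal G_\zeta\psi\|_{H^2(B)}\le C\tau\|\psi\|_{L^2(B)},\qquad\|\mathcal G_\zeta\psi\|_{H^t(B)}\le C_t\tau^{-1}\|\psi\|_{H^t(\mathbb R^d)}\quad(t\ge0),$$

*where $\psi$ is extended by zero.*

The construction uses Fourier series on a larger cube with one axis along $\operatorname{Re}\zeta$, and shifts the frequencies $k$ by half a lattice step along that axis. The symbol $-|k|^2+2i\zeta\cdot k$ then has modulus at least $c\tau$, and at least $|k|^2/2$ when $|k|\ge4|\zeta|$. This gives both bounds.

The lemma implies a Carleman estimate that is uniform in the matrix size.

**Lemma 2.** *Let $Q\in\mathcal D_m$, and let $W\in H^1(\Omega)^m$ be a weak solution of $-\Delta W+QW=f\in L^2(\Omega)^m$ with $\partial_\nu W=iW$. For all unit vectors $\omega\in\mathbb R^d$ and all $\tau\ge\tau_0$,*

$$\|\mathrm e^{-\tau\omega\cdot x}W\|\le C\tau^{-1}\|\mathrm e^{-\tau\omega\cdot x}f\|+\mathrm e^{C\tau}\|W\|_\partial .$$

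*Proof.* Choose $\zeta$ with $\zeta\cdot\zeta=0$ and $\operatorname{Re}\zeta=-\tau\omega$. For $\psi\in L^2(\Omega)$ put $v=\mathrm e^{\zeta\cdot x}\mathcal G_\zeta\psi$, so that $\Delta v=\mathrm e^{\zeta\cdot x}\psi$. Each component $w$ of $W$ satisfies

$$\int_\Omega w\,\mathrm e^{\zeta\cdot x}\psi=\int_\Omega v\,\Delta w+\int_{\partial\Omega}w\,(\partial_\nu v-iv).$$

We apply Lemma 1 and the trace theorem, and take the supremum over $\|\psi\|=1$. This gives

$$\|\mathrm e^{-\tau\omega\cdot x}w\|\le C\tau^{-1}\|\mathrm e^{-\tau\omega\cdot x}\Delta w\|+\mathrm e^{C\tau}\|w\|_\partial .$$

By Minkowski's inequality, the same estimate holds for $W$ with the same constants. Now insert $\Delta W=QW-f$. Since $|QW|\le\max(|a|,|b|)\,|W|$ pointwise, the term containing $Q$ is absorbed for large $\tau$. □

**Lemma 3.** *For $Q\in\mathcal D_m$ and every bounded antilinear functional $\ell$ on $H^1(\Omega)^m$, the equation $A_Q(U,\cdot)=\ell$ has a unique solution, and $\|U\|_{H^1}\le C\|\ell\|$. In particular, $F(Q)$ is well defined.*

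*Proof.* By the Fredholm alternative it suffices to prove the bound. The imaginary and real parts of $A_Q(U,U)=\ell(U)$ give

$$\|U\|_\partial^2\le\|\ell\|\|U\|_{H^1},\qquad\|U\|_{H^1}^2\le C\|U\|^2+\|\ell\|\|U\|_{H^1}.$$

Let $U_1$ solve the coercive problem $A_I(U_1,\cdot)=\ell$, so that $\|U_1\|_{H^1}\le\|\ell\|$. Lemma 2 applies to $U-U_1$ with $f=(I-Q)U_1$. For $\tau=\tau_0$ it yields $\|U\|\le C(\|\ell\|+\|U\|_\partial)$. Together these estimates give

$$\|U\|_{H^1}^2\le C\|\ell\|^2+C\|\ell\|\|U\|_{H^1},$$

which proves the claim. □

For $Q\in\mathcal D_m$ and $q^\dagger\in\mathcal D_1$ we abbreviate

$$h:=Qe-q^\dagger e,\qquad h_0:=\langle h,e\rangle,\qquad p:=q^\dagger-q_0,\qquad\varepsilon:=\|F(Q)-F(q^\dagger)\otimes e\|.$$

These functions are extended by zero, and $q^\dagger$ is extended by $q_0$. The function $h_0$ is real, $|h|\le b-a$, and

$$\|h\|^2=\mathcal R(Q)-\mathcal R(q^\dagger)-2\int_\Omega p\,h_0 . \tag{3.1}$$

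So only the scalar component $h_0$ has to be estimated from the data. The penalty controls the others.

For $s>d/2$ and $M>0$ let

$$\mathcal K^s_M:=\{q^\dagger\in\mathcal D_1:\|p\|_{H^s(\mathbb R^d)}\le M\}.$$

When $q^\dagger\in\mathcal K_M^s$, constants may also depend on $s$ and $M$.

**Lemma 4.** *For $\tau\ge\tau_0$ and $\xi\in\mathbb R^d$ with $|\xi|\le\tau$, there are functions $r_\pm$ with $\|r_\pm\|_{L^2(B)}\le C/\tau$ such that*

$$\Big|\int_\Omega h_0\,\mathrm e^{-i\xi\cdot x}(1+r_+)(1+r_-)\Big|\le\frac C\tau\,\|h(1+r_+)\|\,\|h(1+r_-)\|+\mathrm e^{C\tau}\varepsilon. \tag{3.2}$$

*If $q^\dagger\in\mathcal K^s_M$, then also $\|r_\pm\|_{H^s(B)}\le C/\tau$.*

*Proof.* Since $d\ge3$, there are orthonormal vectors $\omega,\omega'$ perpendicular to $\xi$. Put

$$\zeta_\pm=-\tfrac i2\xi\pm\Big(\tau\omega+i\sqrt{\tau^2-|\xi|^2/4}\;\omega'\Big).$$

Then $\zeta_\pm\cdot\zeta_\pm=0$ and $\zeta_++\zeta_-=-i\xi$. For large $\tau$, the map $r\mapsto\mathcal G_{\zeta_\pm}(\chi q^\dagger(1+r))$ is a contraction on $L^2(B)$. If $q^\dagger\in\mathcal K_M^s$, it is also a contraction on the algebra $H^s(B)$. Its fixed point $r_\pm$ satisfies the stated bounds, as well as $\|r_\pm\|_{H^2(B)}\le C\tau$. Hence

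$$u_\pm:=\mathrm e^{\zeta_\pm\cdot x}(1+r_\pm)$$

solves $-\Delta u_\pm+q^\dagger u_\pm=0$ in $\Omega$. The data $g_\pm:=\partial_\nu u_\pm-iu_\pm$ satisfy $\|g_\pm\|_\partial\le \mathrm e^{C\tau}$.

Let $U$ solve (1.3) with $g=g_+$, and put $W=U-u_+e$. Then

$$-\Delta W+QW=-hu_+,\qquad\partial_\nu W=iW,\qquad\|W\|_\partial\le \mathrm e^{C\tau}\varepsilon .$$

By Lemma 2,

$$\|\mathrm e^{-\tau\omega\cdot x}W\|\le C\tau^{-1}\|h(1+r_+)\|+\mathrm e^{C\tau}\varepsilon. \tag{3.3}$$

Let $w=\langle W,e\rangle$. Because $Q$ is Hermitian,

$$\langle QW,e\rangle=\langle W,Qe\rangle=q^\dagger w+\langle W,h\rangle .$$

Therefore $-\Delta w+q^\dagger w=-h_0u_+-\langle W,h\rangle$. Multiplying by $u_-$ and using Green's formula, we obtain

$$\int_\Omega h_0u_+u_-=-\int_\Omega\langle W,h\rangle u_--\int_{\partial\Omega}wg_- .$$

The boundary term is bounded by $\mathrm e^{C\tau}\varepsilon$. The other term on the right is bounded by $\|\mathrm e^{-\tau\omega\cdot x}W\|\,\|h(1+r_-)\|$. Now (3.2) follows from (3.3) and $\|h(1+r_-)\|\le C$. □

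**Remark 1.** The classical argument [2, 21] constructs exponentially growing solutions for both potentials. Here they are needed only for the true scalar potential. The matrix potential enters through its pointwise bounds and its symmetry, which are the properties expressed by the second line of (2.4).

## 4. Complete variational inequalities and convergence rates

### 4.1. Potentials

Let $\Pi$ be the $H^1$-orthogonal projection onto $\tilde{\mathcal V}$. We measure the fineness of the discretization by

$$\eta:=\sup_{\|v\|_{H^1}\le1}\big(\|v-\Pi v\|+\|v-\Pi v\|_\partial+\|v-Pv\|\big).$$

**Theorem 3.** *Consider Problem P with $E(Q,q^\dagger)=\|Qe-q^\dagger e\|^2$. For sufficiently small $\delta$, let $q^\delta$ be computed from data (1.1) by (2.5) and the discrepancy principle, using a discretization with $\eta\le\delta^2$.*

*(i) Every $q^\dagger\in\mathcal D_1$ satisfies Assumption CVI for some $\varphi$, and $\|q^\delta-q^\dagger\|_{L^2}\to0$ as $\delta\to0$.*

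*(ii) Let $s>d/2$. Every $q^\dagger\in\mathcal K_M^s$ satisfies Assumption CVI with*

$$\beta=\tfrac12,\qquad\varphi(t)=C\big[\log(\mathrm e^{2s+1}+1/t)\big]^{-2s}.$$

*Uniformly on $\mathcal K^s_M$ we have $\|q^\delta-q^\dagger\|_{L^2}\le C|\log\delta|^{-s}$.*

*(iii) There is $c>0$ such that, for small $\delta$, every reconstruction method has worst-case $L^2$ error at least $c|\log\delta|^{-s}$ on $\mathcal K_M^s$.*

*(iv) If $\Omega$ is a convex polyhedron, linear finite elements achieve $\eta\le\delta^2$ with programs (2.5) of size polynomial in $1/\delta$.*

The method uses neither $s$ nor $M$.

*Proof.* Appendix A.1 shows that the discretization is $\delta$-accurate for small $\delta$, and it proves (iv). Assertion (iii) is proved in Appendix A.3. By Theorem 2, it remains to establish the two variational inequalities.

Write $\hat h_0(\xi)=\int h_0\mathrm e^{-i\xi\cdot x}\,dx$ and $r:=r_++r_-+r_+r_-$.

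(i) The function $h$ is uniformly bounded, and $\|r\|_{L^1(\Omega)}\le C/\tau$. Thus (3.2) gives

$$|\hat h_0(\xi)|\le C/\tau+\mathrm e^{C\tau}\varepsilon,\qquad|\xi|\le\tau,\quad\tau\ge\tau_0.$$

Along any sequence of matrix potentials, of any sizes, with $\varepsilon\to0$, the functions $\hat h_0$ therefore tend to zero locally uniformly. Since $h_0$ is bounded in $L^2$, it tends to zero weakly. Hence the bounded nondecreasing function

$$t\mapsto\sup\Big\{2\Big|\int p\,h_0\Big|:\ m\ge1,\ Q\in\mathcal D_m,\ \varepsilon\le t\Big\}$$

tends to zero as $t\to0$. Its least concave majorant, increased by $t$, is a concave index function $\varphi$. By (3.1), inequality (1.4) holds with $\beta=1$.

(ii) Now $\|r_\pm\|_\infty\le C$ and $\|\chi r\|_{H^s(\mathbb R^d)}\le C/\tau$. Put $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. From (3.2) and the duality between $H^s$ and $H^{-s}$ we obtain, for $|\xi|\le\tau$,

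$$|\hat h_0(\xi)|\le\frac C\tau\Big(\int\langle k-\xi\rangle^{-2s}|\hat h_0(k)|^2\,dk\Big)^{1/2}+\frac C\tau\|h\|^2+\mathrm e^{C\tau}\varepsilon. \tag{4.1}$$

Since $2s>d$, the function $\langle\xi\rangle^{-2s}$ is integrable. At least one of $|\xi|$ and $|k-\xi|$ is no smaller than $|k|/2$, so

$$\int\langle\xi\rangle^{-2s}\langle k-\xi\rangle^{-2s}\,d\xi\le C\langle k\rangle^{-2s}.$$

We multiply (4.1) by $\langle\xi\rangle^{-s}$ and take the $L^2$ norm over $|\xi|\le\tau$. The remaining frequencies contribute at most $C\tau^{-s}\|h\|$ to the $H^{-s}$ norm. Thus

$$\|h_0\|_{H^{-s}}\le\frac C\tau\|h_0\|_{H^{-s}}+\frac C\tau\|h\|^2+C\tau^{-s}\|h\|+\mathrm e^{C\tau}\varepsilon .$$

For large $\tau$ the first term on the right is absorbed. By Young's inequality there are then constants $\tau_1,C_1>0$ such that

$$2\Big|\int p\,h_0\Big|\le2M\|h_0\|_{H^{-s}}\le\tfrac12\|h\|^2+C\tau^{-2s}+\mathrm e^{C_1\tau}\varepsilon,\qquad\tau\ge\tau_1. \tag{4.2}$$

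For $0<\varepsilon\le \mathrm e^{-2C_1\tau_1}$ we choose $\tau=|\log\varepsilon|/(2C_1)$. The last two terms are then bounded by $C|\log\varepsilon|^{-2s}$. For $\varepsilon=0$ we let $\tau\to\infty$. For $\varepsilon>\mathrm e^{-2C_1\tau_1}$ we use

$$2\Big|\int p\,h_0\Big|\le\tfrac12\|h\|^2+2M^2 .$$

In every case the left side of (4.2) is at most $\frac12\|h\|^2+\varphi(\varepsilon)$. Together with (3.1), this is (1.4).

Finally, $\varphi''(t)$ has the sign of

$$2s+1-(2\mathrm e^{2s+1}t+1)\log(\mathrm e^{2s+1}+1/t),$$

which is negative. So $\varphi$ is a concave index function. □

**Remark 2.** Logarithmic stability for scalar potentials goes back to Alessandrini [2], and exponents that grow with the smoothness are due to Novikov [19]. Those estimates compare two smooth potentials. In (1.4) the competing potential is merely bounded, and it is matrix-valued.

### 4.2. Conductivities with local data

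For scalar piecewise constant conductivities, uniqueness and Lipschitz stability are due to Kohn and Vogelius [13] and to Alessandrini and Vessella [3]. See Harrach [7] for finitely many measurements. As in these papers, we proceed from cell to cell. In addition we need a compactness argument that allows the matrix size to grow.

**Theorem 4.** *In Problem C there are $n_0$ and $C$ such that, for all $n\ge n_0$, $m\ge1$, $Q\in\mathcal D_m$ and $q^\dagger\in\mathcal D_1$,*

$$\|Qe-q^\dagger e\|_{L^2}\le C\,\|F(Q)-F(q^\dagger)\otimes e\|. \tag{4.3}$$

*For such $n$, Assumption CVI holds with $E(Q,q^\dagger)=\|Qe-q^\dagger e\|_{L^2}$, $\beta=1$ and linear $\varphi$. Moreover, $\delta$-accurate discretizations exist, and for each of them (2.5) with the discrepancy principle gives*

$$\|q^\delta-q^\dagger\|_{L^2}\le C\delta,\qquad0<\delta\le1 .$$

*Proof.* Identity (3.1) also holds here, and it implies $\mathcal R(q^\dagger)-\mathcal R(Q)\le C\|Qe-q^\dagger e\|$. Thus (4.3) yields Assumption CVI. The rate then follows from Theorem 2 and Appendix A.2. We prove (4.3) in four steps.

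*Step 1: an operator-valued limit.* The data norm in (4.3) is nondecreasing in $n$. If the assertion fails, then for each $n$ there are a matrix coefficient $Q^n$ and a scalar coefficient $q^n$ such that, with measurement space $\mathcal T_n$,

$$\kappa_n:=\max_j|Q_j^ne-q_j^ne|>n\,\|F(Q^n)-F(q^n)\otimes e\|.$$

Put $h^n=(Q^ne-q^ne)/\kappa_n$. For a current $g\in L^2(\Gamma)$ with mean zero, let $U_g^n$ and $u_g^n$ be the Neumann solutions for $Q^n$ and $q^n$, with data $ge$ and $g$. Then $W_g^n:=(U_g^n-u_g^ne)/\kappa_n$ satisfies

$$\int_\Omega\langle Q^n\nabla W_g^n+h^n\nabla u_g^n,\nabla V\rangle=0\quad\text{for all vector functions }V\in H^1. \tag{4.4}$$

By coercivity, $\|W_g^n\|_{H^1}\le C\|g\|$. For $g\in\mathcal T_n$, the projection of $W^n_g|_\Gamma$ onto $\mathcal T_n$ has norm at most $\|g\|/n$.

Extend each $Q_j^n$ to $\ell^2$ by $aI$ on the additional coordinates. For fixed $n$, choose subspaces $N_0\subset N_1\subset\cdots$ such that, for all $j$,

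$$\dim N_l=J(J+1)^l,\qquad h_j^n\in N_0,\qquad Q_j^nN_l\subset N_{l+1}.$$

The closure of their union reduces every $Q^n_j$. By uniqueness in (4.4), the functions $W_g^n$ take their values in this closure. We identify it unitarily with $\ell^2$ so that each $N_l$ is spanned by the first $J(J+1)^l$ coordinate vectors.

After this identification, $h_j^n$ lies in a finite-dimensional space independent of $n$. The same holds for the image under $Q_j^n$ of each fixed coordinate vector. A diagonal subsequence therefore satisfies

$$q^n\to q,\qquad h_j^n\to h_j\ \text{in norm},\qquad Q_j^n\to Q_j\ \text{strongly}.$$

The operators $Q_j$ are self-adjoint and lie between $aI$ and $bI$, and

$$\max_j|h_j|=1. \tag{4.5}$$

For $\Phi\in L^2(\Omega)^d$, let $W[\Phi]\in H^1(\Omega;\ell^2)$ be the unique solution, with mean zero on $\Gamma$, of

$$\int_\Omega\langle Q\nabla W[\Phi]+h\Phi,\nabla V\rangle=0\quad\text{for all }V\in H^1(\Omega;\ell^2). \tag{4.6}$$

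Let $u_g$ be the scalar solution for $q$. Since $u_g^n\to u_g$ in $H^1$ and $Q^n\nabla V\to Q\nabla V$ in $L^2$, every weak cluster point of $W_g^n$ equals $W[\nabla u_g]$. The bound on the projected traces and the density of $\bigcup_n\mathcal T_n$ give

$$W[\nabla u_g]|_\Gamma=0\quad\text{for all currents }g. \tag{4.7}$$

We show that (4.7) forces $h=0$.

*Step 2: unique continuation.* Since the partition is polyhedral and $\Omega$ is connected, the cells can be numbered as follows. For each $j$ there is a ball $B_j$, cut by a flat disc $S_j$ through its centre into halves $B_j^\pm$, with $B_j^+\subset\Omega_j$. For $j=1$ we have $B_1\cap\Omega=B_1^+$ and $S_1\subset\Gamma$. For $j>1$ the half $B_j^-$ lies in an earlier cell. Put $\Omega_{<j}=\bigcup_{i<j}\Omega_i$.

Suppose that $W\in H^1$ vanishes on $\Gamma$ and satisfies $\int\langle Q\nabla W+\Psi,\nabla V\rangle=0$ for all $V$, where $\Psi=0$ on $\Omega_{<j}$. Then $W=0$ on $\Omega_{<j}$.

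To see this, let $i<j$ and assume that $W=0$ on $\Omega_{<i}$. Since $Q_i$ is constant and invertible, $W$ is harmonic in $\Omega_i$. Its trace on $S_i$ vanishes. Test functions supported in $B_i$ show that its normal derivative vanishes there too. The extension of $W|_{B_i^+}$ by zero is therefore harmonic in $B_i$, and analyticity gives $W=0$ on $\Omega_i$. The same argument applies to the scalar coefficient $q$.

*Step 3: Runge approximation.* Fix $j$, and put

$$D=\bigcup_{i\ge j}\Omega_i,\qquad\mathcal V_0=\{z\in H^1(\Omega):z=0\text{ on }\Gamma\text{ and on }\Omega_{<j}\}.$$

Let $v\in H^1(\Omega)$ satisfy

$$\int_\Omega q\langle\nabla v,\nabla z\rangle=0\quad\text{for all }z\in\mathcal V_0. \tag{4.8}$$

We claim that $\nabla v|_D$ lies in the $L^2(D)^d$ closure of the fields $\nabla u_g|_D$.

Let $\Phi\in L^2(D)^d$, extended by zero, be orthogonal to all these fields. Let $z\in\mathcal V$ solve

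$$\int_\Omega q\langle\nabla z,\nabla\psi\rangle=\int_\Omega\langle\Phi,\nabla\psi\rangle\quad\text{for all }\psi\in H^1(\Omega).$$

Taking $\psi=u_g$ shows that $z|_\Gamma$ is orthogonal to every $g$ with mean zero. Hence $z|_\Gamma=0$, and Step 2 gives $z\in\mathcal V_0$. Taking $\psi=v$ and using (4.8), we find that $\Phi$ is orthogonal to $\nabla v$. This proves the claim.

*Step 4: induction over the cells.* Assume that $h_i=0$ for $i<j$. Then $W[\Phi]$ depends only on $\Phi|_D$, and it does so continuously. For $v$ as in (4.8), Step 3 and (4.7) show that $W:=W[\nabla v]$ vanishes on $\Gamma$. By Step 2 it also vanishes on $\Omega_{<j}$. In particular, $W|_{S_j}=0$.

On $B_j^+$ put $Z=Q_jW+h_jv$. Testing (4.6) with functions supported in $B_j$ shows that $Z$ is harmonic and has zero normal derivative on $S_j$. Its even reflection is harmonic in $B_j$. Consequently

$$\langle Z,h_j\rangle|_{S_j}=|h_j|^2\,v|_{S_j}$$

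is smooth.

Now let $v_0(x)$ be the distance from $x$ to the centre of $B_j$. By the Lax–Milgram lemma there is $v\in v_0+\mathcal V_0$ satisfying (4.8). Its trace on $S_j$ equals that of $v_0$, which is not smooth. Hence $h_j=0$.

By induction $h=0$, contradicting (4.5). □

## 5. Concluding discussion

The duality gap mentioned in [10] does not occur for (2.1). For each $\alpha$, the minimizing Gram matrices form a nonempty compact convex set. Over a compact interval of parameters, the graph of this set-valued map is compact and has connected fibres, so it is connected. The residual is continuous on the graph and therefore takes all intermediate values. Thus, unless the search stops at $\alpha_0$, some minimizer for some $\alpha\in[\alpha_*,\alpha_*/\theta]$ has residual exactly $6\delta$.

Theorem 1 relies on the fact that the matrices $Q_j$ need not commute. Commuting matrices describe probability mixtures of scalar coefficients. Mixing also convexifies the problem, but it gives no short description of the feasible set. Dropping commutativity yields the explicit conditions (2.4), one pair for each cell. Theorems 3 and 4 show that this further enlargement costs nothing in the order of convergence.

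We do not claim that every scalar variational inequality is complete. Our proofs cover neither potentials in dimension two nor general measurable conductivities. The constants $n_0$ and $C$ in Theorem 4 come from a compactness argument and are not explicit. Finally, the polynomial in Theorem 3(iv) has high degree, so an efficient implementation would have to exploit sparsity or low rank.

## Appendix A. Discretization errors and a lower bound

### Appendix A.1. Discretization of Problem P

Identify forms with operators on $H^1(\Omega)^m$. Then $A_Q=I+K_Q$, where

$$\langle K_QU,V\rangle_{H^1}=\int_\Omega\langle(Q-I)U,V\rangle-i\int_{\partial\Omega}\langle U,V\rangle .$$

The definition of $\eta$ gives $\|(I-\Pi)K_Q\|\le C\eta$ and $\|(I-\Pi)\gamma^*\|\le\eta$. The Galerkin equation is

$$(I+\Pi K_Q)\tilde U=\Pi\gamma^*(ge).$$

By Lemma 3 and a Neumann series, it is uniquely solvable for small $\eta$, and $\|\tilde F(Q)-F(Q)\|\le C\eta$. Both statements are uniform in $m$ and $Q$.

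Let $u,u'$ be the scalar solutions for potentials $q,q'$ and data $g,g'$. Green's formula gives

$$\int_{\partial\Omega}g'\,(F(q)-F(q'))g=\int_\Omega(q'-q)uu'. \tag{A.1}$$

For $q=q^\dagger$ and $q'=Pq^\dagger$, we may replace $uu'$ by $uu'-(Pu)(Pu')$, because $q'-q$ has mean zero on every cell. The $L^1$ norm of this difference is at most $C\eta\|g\|_\partial\|g'\|_\partial$. Hence $\|F(Pq^\dagger)-F(q^\dagger)\|\le C\eta$. So $\eta\le\delta^2$ implies (2.6) for small $\delta$.

On a convex polyhedron, take linear elements on a quasi-uniform simplicial mesh of width $\lambda$, and use the simplices as cells. The Aubin–Nitsche lemma and Poincaré's inequality bound the two volume terms in $\eta$ by $C\lambda$. The inequality $\|v\|_\partial^2\le C\|v\|\|v\|_{H^1}$ bounds the boundary term by $C\lambda^{1/2}$. Thus $\lambda$ of order $\delta^4$ suffices. Since $J,K,L=\mathcal O(\lambda^{-d})$, this proves Theorem 3(iv).

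### Appendix A.2. Discretization of Problem C

The Galerkin equations are uniquely solvable by coercivity. Give $\mathcal V$ the inner product $\int_\Omega\langle\nabla u,\nabla v\rangle$, and let $L_j$ be the operator representing the same integral over $\Omega_j$. Then $\sum_jL_j=I$ and $A_Q=\sum_jL_j\otimes Q_j$. Therefore

$$A_Q^{-1}=\frac1b\sum_{k\ge0}\Big(\sum_jL_j\otimes(I-Q_j/b)\Big)^k,$$

where the $k$th power has norm at most $(1-a/b)^k$. The Galerkin inverse on $\tilde{\mathcal V}^m$ has the same expansion and bound, with $\Pi L_j\Pi$ in place of $L_j$. Here $\Pi$ is the orthogonal projection onto $\tilde{\mathcal V}$.

The $k$th power is a sum of $J^k$ products of scalar operators, each tensored with a matrix of norm at most one. Take increasing Galerkin spaces with dense union. Then each scalar product converges strongly. After composition with $\gamma^*$, which has finite rank, it converges in norm. It follows that $\tilde F(Q)\to F(Q)$ uniformly in $m$ and $Q$. Since $Pq^\dagger=q^\dagger$, all sufficiently large spaces in the sequence are $\delta$-accurate.

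### Appendix A.3. Proof of Theorem 3(iii)

Exponential instability, also for radial potentials, was discovered by Mandache [15]. We use the Borsuk–Ulam theorem to obtain the exponent $s$.

Choose a ball $B_0=\{|x|<r_0\}$ with closure in $\Omega$, after a translation if necessary. Take $r_0$ so small that its first Dirichlet eigenvalue exceeds $\max(|a|,|b|)$. Let $Y_{lk}$ be real orthonormal spherical harmonics of degree $l$.

For a smooth radial potential $q$ with values in $[a,b]$, the solution in $B_0$ with boundary value $Y_{lk}$ is $R_l^q(|x|)Y_{lk}(x/|x|)$. The function $R=R_l^q$ depends continuously on $q$ and satisfies

$$-R''-\frac{d-1}rR'+\Big(\frac{l(l+d-2)}{r^2}+q\Big)R=0,\qquad R(r_0)=1 .$$

For $l\ge l_0$, with $l_0$ independent of $q$, we have $R(0)=0$, the bracket is positive, and $(r/r_0)^{l/2}$ is a supersolution. The maximum principle gives $|R_l^q(r)|\le(r/r_0)^{l/2}$.

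For $N\ge l_0$, take $N+1$ radial functions with disjoint supports in $r_0/4<|x|<r_0/2$. Let their profiles be translates of one smooth bump, scaled to width of order $1/N$. On their real span we have

$$\|p\|_{H^s}\le CN^s\|p\|_{L^2}.$$

This follows by scaling for integer $s$, and by interpolation otherwise. Hence there is $c>0$, independent of $N$, such that $q_0\pm p\in\mathcal K_M^s$ whenever $p$ lies in this span and $\|p\|_{L^2}=cN^{-s}$.

The functions

$$\mu_l(p):=2\int_0^{r_0}p\,R_l^{q_0+p}R_l^{q_0-p}\,r^{d-1}\,dr$$

are continuous and odd on this $N$-dimensional sphere. By the Borsuk–Ulam theorem, some $p$ on the sphere satisfies $\mu_0(p)=\dots=\mu_{N-1}(p)=0$. For $l\ge N$ we have $|\mu_l(p)|\le C2^{-l}$.

Apply (A.1) to the potentials $q_0\pm p$, and expand the traces of $u,u'$ on $\partial B_0$ with coefficients $c_{lk},c'_{lk}$. Up to sign, the right side of (A.1) equals $\sum_{l,k}\mu_l(p)c_{lk}c'_{lk}$. Lemma 3 and the trace theorem give

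$$\|F(q_0+p)-F(q_0-p)\|\le C2^{-N}.$$

Choose $N$ of order $|\log\delta|$ with $C2^{-N}\le\delta$. Then $y^\delta=F(q_0+p)$ satisfies (1.1) for both potentials. Any reconstruction from these data has error at least $\|p\|_{L^2}=cN^{-s}$ for one of them. □
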